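# On the Coefficients of the Facets of the 0/1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a 0/1 knapsack polytope with positive integer weights, largest weight $\Delta$ and capacity $b$, and scale its facet defining inequalities to coprime integer coefficients. For $u=1$ and $u=2$, Weismantel described the polytope completely when every weight equals 1 or lies in $(\frac b{u+1},\frac bu]$. His inequalities arise by reducing weights, so their coefficients are at most $b$. We determine how far a facet can depart from this pattern. Whatever the number of items, a facet has $O(b)$ different coefficients, each at most $2^{O(b)}$. For every fixed $u\ge3$ both bounds are attained, up to the implied constants, on the items of weight 1 alone. For arbitrary capacity we prove the bounds $O(\Delta\log^2\Delta)$ and $2^{O(\Delta\log^3\Delta)}$, which are tight up to the logarithmic factors. We deduce that the Chvátal rank of the linear relaxation is $O(\Delta^4\log^3\Delta)$, independently of the number of items, and that it can be $\Omega(\Delta/\log\Delta)$.

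**Keywords:** Chvátal rank, facets, knapsack polytope, reduction principle, size of coefficients

## 1 Introduction and Notation

The classical facets of the 0/1 knapsack polytope are obtained from minimal covers by lifting (see [B75] and the survey [H20]). Lifting says little about the form of the final inequality. Weismantel [W97] therefore looked for facets that can be written down at once. Let $P^u$ denote a knapsack polytope with capacity $b$ in which every weight equals 1 or lies in $(\frac b{u+1},\frac bu]$. He described $P^1$ and $P^2$ completely and found that their facets follow a *reduction principle*. Each coefficient is a reduced weight, and the items of weight 1 receive the coefficient 0 or 1. He extended the principle to valid inequalities for all knapsack polytopes and asked for complete descriptions in more general cases.

Such descriptions are known for some other special weights ([W96], [PW98], [BJ25]), and lifted covers have been studied when there are few different weights ([HR24]). We address the underlying question for all instances: *if the weights are small, how complicated can a facet be?*

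The general bounds depend on the number $n$ of items. Facet coefficients of 0/1 polytopes are at most $2^{O(n\log n)}$ (see [Z00]), and the Chvátal rank of a polytope in the unit cube is $O(n^2)$ ([D26], improving [ES03]). The bounds of [CGST86] for matrices with small entries also grow with $n$. Knapsack relaxations are known to have unbounded rank ([CCH89]). For Gomory's cyclic group polyhedra, where variables have no upper bounds, Köppe and Zhou [KZ17] bound the denominators of facets exponentially in the group order and report exponential growth in computations. For the 0/1 knapsack polytope we know of no published bound on facet coefficients or rank in terms of the weights alone. Nor do we know of a published family with small weights and exponentially large facet coefficients.

We prove the following, where $\Delta$ is the largest weight.

- The pattern of $P^1$ and $P^2$ ends at $u=2$. For every fixed $u\ge3$ there are polytopes $P^u$ with a facet in which the items of weight 1 have $\Omega(b)$ different coefficients, the largest being $2^{\Omega(b)}$.
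- No knapsack polytope is essentially worse. Every facet has $O(b)$ different coefficients of size $2^{O(b)}$. For any capacity, it has $O(\Delta\log^2\Delta)$ different coefficients of size $2^{O(\Delta\log^3\Delta)}$.
- A part of the reduction principle always survives. In every facet, all but $O(\Delta\log^2\Delta)$ items receive one of three coefficients that depend only on their weight.
- The largest Chvátal rank for weights at most $\Delta$ lies between $\Omega(\Delta/\log\Delta)$ and $O(\Delta^4\log^3\Delta)$.

Several ideas come from earlier work. Our construction uses the fact that a sum of three random variables with given distributions need not have a least coupling in the convex order, which was shown in [BJW14] by an example with three values per variable. Lemma 3.2 is the standard proximity argument (see [EW20], [V26]). Exchanging inefficient items for efficient ones by means of additive number theory is the method behind the knapsack algorithms of [CLMZ24], [Br24], [J24] and [V26]. Those papers bound the distance between an optimal solution and the greedy one, whereas we must control all optimal solutions together. The bounds on the rank adapt techniques from [CCH89], [ES03] and [RS17].

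Section 2 contains the construction for $P^u$; one verification is deferred to the Appendix. The upper bounds for general knapsack polytopes follow in Section 3, and Section 4 treats the Chvátal rank.

### Notation

Let $N$ be a set of $n$ items with positive integer weights $W(i)$. We assume $2\le\Delta\le b<\sum_{i\in N}W(i)$. The *rest capacity* of $x$ is $s(x):=b-\sum_iW(i)x_i$. We set $Q:=\{x\in[0,1]^N\mid s(x)\ge0\}$. The 0/1 vectors in $Q$ are called *feasible*, and their convex hull is the full dimensional polytope $P$.

Facets $c^Tx\le\gamma$ are always scaled so that the $c_i$ are integers with greatest common divisor 1. A *root* is a feasible vector with $c^Tx=\gamma$. The inequalities $x_i\ge0$ and $x_i\le1$ are *trivial*. A non-trivial facet has $c\ge0$, and for every item $i$ it has roots with $x_i=0$ and with $x_i=1$. We write $e_i$ for a unit vector and $\log$ for the binary logarithm. Implied constants are absolute, except that those in the lower bounds for $P^u$ depend on $u$.

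## 2 Facets of $P^u$ for $u\ge3$

We begin with the configuration from which the instances are built.

**Example 2.1.** Let $o:=30\pi+\rho$, where
$$
\pi=\begin{pmatrix}-3&2&1\\-2&-1&3\\5&-1&-4\end{pmatrix},\qquad
\rho=\begin{pmatrix}0&0&0\\1&2&1\\0&0&4\end{pmatrix}.
$$
Call the diagonal cells *heavy* and the other six *light*. A *triple* consists of one heavy cell and two different light cells. The three rows and three columns are triples, called *lines*.

The pairs of light entries of $\pi$ with sum 3, 1 or 4 are $\{2,1\}$, $\{-2,5\}$, $\{-2,3\}$, $\{2,-1\}$, $\{5,-1\}$ and $\{1,3\}$. So the lines are the only triples on which $\pi$ sums to zero. On any triple $\rho$ sums to a number in $[0,6]$. Hence $o$ has row sums $0,4,4$ and column sums $1,2,5$, and its sum on every other triple has absolute value at least 24.

The rows and the columns both partition the nine cells. This will force a linear relation on every facet that has all six lines among its roots. We take many shifted copies of the array, so that these relations form a recurrence.

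Let $u\ge3$, and let $b$ be so large that
$$m:=\Big\lfloor \frac{b}{30000\,u(u+1)}\Big\rfloor\ge5 .$$
Set $C:=2000$ and $w:=\lfloor b/u\rfloor-5Cm$. There are three kinds of items.

- For each $k=1,\dots,m$ and each cell there is an *array item* of copy $k$. If $o$ denotes the entry of the cell, the item has weight $w+a$, where
$$a=-C(m+k)+o\ \text{ (light cell)},\qquad a=2C(m+k)+k+o\ \text{ (heavy cell)}.$$
- There are $m+4$ *active* items of weight 1, numbered $1,\dots,m+4$.
- There are *fillers*: $u-3$ items of weight $w$ and $b-uw-m-5$ items of weight 1.

Since $|a|\le5Cm$, all weights other than 1 lie in $(\frac b{u+1},\frac bu]$. Thus $P$ is a polytope $P^u$. It has $n\le b$ items.

The *level* of three array items is the sum of their numbers $a$. Together with all fillers, three array items of level $t$ leave the rest capacity $m+5-t$. The rows of copy $k$ have levels $k,k+4,k+4$, and its columns have levels $k+1,k+2,k+5$. The *line point* of a line of level $t$ is the feasible vector that contains this line, all fillers, and the active items $t,\dots,m+4$.

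Let $\theta=1.3247\ldots$ be the real root of $\theta^3=\theta+1$.

**Proposition 2.2.** There is a valid inequality for $P$ that is tight at all $6m$ line points and in which the active item $t$ has the coefficient $\theta^{t+1}-\theta^t$, for $t=1,\dots,m+4$.

The proof is given in the Appendix.

**Theorem 2.3.** The polytope $P$ has a facet $c^Tx\le\gamma$ for which all line points are roots and the coefficients of the active items satisfy
$$c_t-c_{t-1}\ge\theta^{\,t-9}\qquad(t=7,\dots,m+4).$$
In particular, the items of weight 1 have at least $m-1$ different coefficients, and one of these is at least $\theta^{\,m-5}$.

**Proof.** By linear programming duality, the inequality of Proposition 2.2 is a positive combination of facets, each of which is tight at all line points. In that inequality the coefficient of item 2 exceeds that of item 1. So one of the facets, say $c^Tx\le\gamma$, has $c_2>c_1$. Put $\delta_t:=c_t-c_{t-1}$ for $t=2,\dots,m+4$. Then $\delta_2\ge1$.

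For each such $t$ there is a line point of level $t$. It contains item $t$ but not item $t-1$, and exchanging the two preserves feasibility. Hence $\delta_t\ge0$.

Now add the equations $c^Tx=\gamma$ for the three rows of copy $k$ and subtract those for its three columns. The array items and the fillers cancel, and we obtain $c_k-c_{k+2}-c_{k+3}+c_{k+4}=0$. This means
$$\delta_{k+4}=\delta_{k+1}+\delta_{k+2}\qquad(k=1,\dots,m).$$
It follows that $\delta_5\ge1$, and then that $\delta_7,\delta_8,\delta_9\ge1$. Induction gives $\delta_t\ge\theta^{\,t-9}$ for $t\ge7$. The facet is non-trivial, so $c\ge0$ and $c_{m+4}\ge\delta_{m+4}$. ∎

## 3 Bounds for the General Case

From now on $P$ is an arbitrary 0/1 knapsack polytope. We set
$$B:=\min\{b,2\Delta^2\},\qquad \kappa:=B/\Delta\ge1 .$$

**Theorem 3.1.** Let $c^Tx\le\gamma$ be a non-trivial facet of $P$.

(i) There is a number $\lambda>0$ such that, for all but $O(\Delta\log^2(2\kappa))$ items $i$, the coefficient $c_i$ equals $\lambda W(i)$ or is the largest or the smallest coefficient among the items of weight $W(i)$.

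(ii) Every coefficient is at most $2^{O(\Delta\log^3(2\kappa))}$.

We compare all roots with one reference vector. Let $x^0$ be feasible with $s(x^0)<\Delta$. The functions $d_i(x):=|x_i-x_i^0|$ are affine on the unit cube. Item $i$ *deviates* in a 0/1 vector $x$ if $d_i(x)=1$.

**Lemma 3.2.** For every feasible $x$ there is a feasible $x'$ with $s(x')\le s(x)$ and $s(x')<\Delta$ such that fewer than $2\Delta$ items deviate in $x'$, and all of these deviate in $x$.

**Proof.** If $s(x)\ge s(x^0)$, take $x'=x^0$. Otherwise give item $i$ the signed weight $W(i)$ if $x_i^0=0$ and $-W(i)$ if $x_i^0=1$. The items deviating in $x$ have total signed weight $s(x^0)-s(x)\in(0,\Delta)$. Choose a minimal subset of them with the same total, and let it define $x'$.

Order this subset as follows. Take a positive term whenever the partial sum is at most 0. Otherwise take a negative term if one is left, and a positive term if not. All partial sums, including the empty one, lie in $(-\Delta,\Delta]$. By minimality they are different, so there are fewer than $2\Delta$ terms. ∎

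Fix a non-trivial facet $c^Tx\le\gamma$ and order the items by non-increasing ratio $c_i/W(i)$. Let $G$ be the longest initial segment that fits into the knapsack, and let $x^0$ be its incidence vector. Let $\lambda$ be the ratio of the first item outside $G$, which we call the *break item*. Then $s(x^0)<\Delta$. Also $\lambda>0$, since otherwise every root would contain all items with $c_i>0$.

Define the *cost* of item $i$ by $r_i:=|c_i-\lambda W(i)|$. Then
$$c^Tx=c^Tx^0+\lambda s(x^0)-L(x),\qquad\text{where}\quad L(x):=\lambda s(x)+\sum_{i\in N}r_id_i(x).\tag{1}$$
So the roots are the feasible vectors that minimize $L$. Let $\eta$ be the minimum.

We call $G$ and $N\setminus G$ the two *sides*. A *class* consists of the items of positive cost that have a given weight and lie on a given side. A *layer* consists of the items of a class that have a given cost. The *top* layer of a class is the one of largest cost. The roots have three properties.

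**(R1)** Every root $x$ has $s(x)<\Delta$ and fewer than $2\Delta$ deviating items of positive cost. On either side, the total weight of these items is at most $B$.

**(R2)** If an item of a class deviates in a root, then so do all cheaper items of that class.

**(R3)** Every item deviates in some root.

For (R1), apply Lemma 3.2 to $x$. Since $L(x')<L(x)$ is impossible, $x'$ has the same rest capacity and the same deviating items of positive cost as $x$. The deviating items on one side all belong to $x^0$ or all belong to $x$, so they weigh at most $b$. Property (R2) follows by exchanging two items of equal weight. Property (R3) holds because the facet is non-trivial.

Fix a side. Let $f_j$ be the number of items in the class of weight $j$ that are not in its top layer, with $f_j=0$ if the class is empty. For a non-empty class, (R2) and (R3) give a root in which these $f_j$ items and an item of the top layer all deviate. In particular $jf_j\le B$.

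For powers of two $\alpha\le\Delta$ and $R$, both at least 1, put
$$Z(\alpha,R):=|\{j\in[\alpha,2\alpha)\mid f_j\ge R\}|,$$
$$K_\alpha:=\min\{2\Delta,B/\alpha\},\qquad \nu_\alpha:=\max\{\alpha,K_\alpha\}.$$
To bound $Z$ we use a theorem of Shepherdson [S47]:

> *If $A$ is a non-empty set of non-zero residues modulo $a$, then some non-empty sum of at most $\lceil a/|A|\rceil$ elements of $A$, repetitions allowed, is zero modulo $a$.*

**Lemma 3.3.** $R\,Z(\alpha,R)\le\min\{\alpha R,\,12\nu_\alpha\}$, and $Z(\alpha,R)=0$ if $\alpha R>B$.

**Proof.** The last claim follows from $jf_j\le B$. Clearly $Z(\alpha,R)\le\alpha$, which also settles the case $R\le2$. So let $R=4q$ and $Z(\alpha,R)>0$.

For each weight $j$ counted by $Z(\alpha,R)$, sort its class by non-decreasing cost. Let $\xi_j$ be the cost of the item in position $2q$, divided by $j$. Choose a counted weight $a$ for which $\xi_a$ is largest, and a root $x$ in which a top item of the class of $a$ deviates. Let $A$ be the set of counted weights whose class has at most $q$ deviating items in $x$. By (R2) we have $a\notin A$, and by (R1) we have $Z(\alpha,R)\le|A|+K_\alpha/q$.

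We claim that $|A|<a/q$. Suppose not. The elements of $A\cup\{a\}$ differ by less than $\alpha\le a$, so the elements of $A$ are different and non-zero modulo $a$. By Shepherdson's theorem, a non-empty sum of at most $q$ elements of $A$ equals $ta$ for some integer $t$. Since $ta<2\alpha q$, we have $1\le t<2q$.

For $j\in A$, at least $q$ of the first $2q$ items of the class of $j$ do not deviate in $x$. Each of them costs at most $\xi_jj\le\xi_aj$. Hence there are non-deviating items on our side with total weight $ta$ and total cost at most $\xi_ata$.

In the class of $a$, the items in positions $2q,\dots,4q$ deviate and each costs at least $\xi_aa$. A top item also deviates, and it costs strictly more because $f_a\ge4q$. Hence there are $t$ deviating items of weight $a$ whose total cost exceeds $\xi_ata$.

Let the former items deviate in place of the latter. The rest capacity does not change and $L$ decreases, a contradiction. This proves the claim, and so $R\,Z(\alpha,R)\le4(2\alpha+K_\alpha)\le12\nu_\alpha$. ∎

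**Lemma 3.4.** For $p\in\{0,1\}$,
$$\sum_{j=1}^\Delta\ \sum_{l=1}^{f_j}\Big(\log\frac{8B}{jl}\Big)^p=O\big(\Delta\log^{p+2}(2\kappa)\big).$$

**Proof.** There are at most $R\,Z(\alpha,R)$ terms with $j\in[\alpha,2\alpha)$ and $l\in[R,2R)$. Each is at most $(\log\frac{8B}{\alpha R})^p$.

Fix $\alpha$ and put $\Lambda_\alpha:=\log(2B/\nu_\alpha)\ge1$. By Lemma 3.3, the values of $R$ with $\alpha R\le\nu_\alpha$ contribute at most
$$\sum_{h\ge0}\nu_\alpha2^{-h}(\Lambda_\alpha+3+h)^p=O(\nu_\alpha\Lambda_\alpha^p).$$
At most $\Lambda_\alpha$ values of $R$ satisfy $\nu_\alpha<\alpha R\le B$, and each contributes $O(\nu_\alpha\Lambda_\alpha^p)$. The total for $\alpha$ is therefore $O(\nu_\alpha\Lambda_\alpha^{p+1})$.

Each $\nu_\alpha$ is at most $2\Delta$ and equals $2\Delta$, $\alpha$ or $B/\alpha$. The value $2\Delta$ occurs only for $\alpha\le\kappa/2$. These $\alpha$ contribute $O(\Delta\log^{p+2}(2\kappa))$. The other values lie in two geometric sequences with ratio 2, so they contribute
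$$O\Big(\sum_{h\ge0}\Delta2^{-h}(\log(2\kappa)+h)^{p+1}\Big)=O\big(\Delta\log^{p+1}(2\kappa)\big).\qquad∎$$

**Proof of Theorem 3.1.** (i) An item of cost zero has $c_i=\lambda W(i)$. An item in a top layer has the largest coefficient for its weight if it lies in $G$, and the smallest otherwise. Lemma 3.4 with $p=0$, applied to both sides, bounds the number of remaining items.

(ii) Let $D$ be the number of layers. We form an integer matrix $M$ with one row per root and $D+2$ columns. The row of $x$ consists of $s(x)$, the numbers of deviating items in the $D$ layers, and $-1$. The vector $v$ consisting of $\lambda$, the costs of the layers, and $\eta$ lies in the kernel of $M$.

*The kernel is spanned by $v$.* Let $v'=(\lambda',r',\eta')$ be in the kernel. Set $c'_i:=\lambda'W(i)+r'_i$ on $G$ and $c'_i:=\lambda'W(i)-r'_i$ outside $G$. Here $r'_i$ is the entry of $v'$ for the layer of $i$, and $r'_i=0$ if $i$ is in no layer. As in (1), $c'^Tx$ is constant on the roots, so $c'$ is a multiple of $c$. The break item is in no layer, so $\lambda'$ is the same multiple of $\lambda$. The same then holds for $r'$ and $\eta'$.

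Let $M'$ consist of $D+1$ independent rows of $M$. Append the $D+2$ unit rows to $M'$, one at a time, and take determinants. By Cramer's rule these determinants form, up to a common sign, an integer vector $v'$ that is a positive multiple of $v$. The corresponding $c'$ is integral and hence a positive integer multiple of $c$. Thus
$$c_i\le(\Delta+1)\|v'\|_\infty .$$

*Estimate of the determinants.* Consider a class of weight $j$ with layers $1,\dots,k$ in order of increasing cost. Let $n_h\ge1$ be the largest number of items of layer $h$ that deviate in one root. Put $t_0:=0$ and $t_h:=n_1+\dots+n_h$. By (R1)–(R3), $t_{k-1}=f_j$ and $jt_k\le B$.

Denote the columns of this class by $M_1,\dots,M_k$. We replace them simultaneously by
$$\frac{jt_h}{B}\Big(\frac{M_h}{n_h}-\frac{M_{h+1}}{n_{h+1}}\Big)\qquad(h=1,\dots,k),$$
where the second fraction is omitted for $h=k$. We do this for all classes, and we divide the column of rest capacities by $\Delta$.

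Suppose that $t$ items of the class deviate in a root. Write $t=(1-\sigma)t_{h-1}+\sigma t_h$ with $0\le\sigma\le1$. By (R2), the new entries of this root in the columns of the class are $(1-\sigma)jt_{h-1}/B$ in column $h-1$ (if $h>1$), $\sigma jt_h/B$ in column $h$, and zero elsewhere. They are non-negative and sum to $jt/B$. By (R1), every transformed row of $M'$ therefore has $\ell_1$-norm at most 4. A transformed unit row has $\ell_1$-norm at most 2.

The transformation is triangular, with determinant $\Delta^{-1}\prod jt_h/(Bn_h)$, where the product runs over all layers. Hadamard's inequality now gives
$$\|v'\|_\infty\le8\Delta\prod_{\text{layers}}\frac{4Bn_h}{jt_h}.$$
The factor of a top layer is at most $4B/j$. The factor of any other layer is at most $\prod_{l=t_{h-1}+1}^{t_h}\frac{8B}{jl}$, because $B/(jl)\ge1$ and $4n_h\le8^{n_h}$. Finally, $\sum_{j\le\Delta}\log(4B/j)\le\Delta\log(4\mathrm e\kappa)$. Lemma 3.4 with $p=1$ yields
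$$\log\|v'\|_\infty=O\big(\Delta\log^3(2\kappa)\big).\tag{2}$$
This proves (ii). ∎

**Corollary 3.5.**

(i) Over all knapsack polytopes with capacity $b$, the largest number of different coefficients in a facet is $\Theta(b)$, and the largest coefficient is $2^{\Theta(b)}$. The same holds over the polytopes $P^u$, for every fixed $u\ge3$.

(ii) Over all knapsack polytopes with weights at most $\Delta$, the first quantity lies between $\Omega(\Delta)$ and $O(\Delta\log^2\Delta)$. The second lies between $2^{\Omega(\Delta)}$ and $2^{O(\Delta\log^3\Delta)}$.

**Proof.** By Theorem 3.1 (i), a facet has $3\Delta+O(\Delta\log^2(2\kappa))$ different coefficients at most. The upper bounds follow from $\Delta\log^3(2\kappa)=O(\Delta\kappa)=O(b)$ and from $\kappa\le2\Delta$. The lower bounds are given by Theorem 2.3. For (ii) we take $u=3$ and $b=3\Delta$. ∎

## 4 The Chvátal Rank

The *closure* $K^{(1)}$ of a rational polytope $K$ is the set of points that satisfy $a^Tx\le\lfloor\delta\rfloor$ whenever $a$ is integral and $a^Tx\le\delta$ is valid for $K$. We write $K^{(t)}$ for the $t$-th iterate. The *Chvátal rank* of $Q$ is the least $t$ with $Q^{(t)}=P$. The closure is monotone in $K$, it is again a rational polytope, and
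$$F^{(t)}=K^{(t)}\cap F\quad\text{for every face $F$ of }K\tag{3}$$
(see [S86], Chapter 23).

**Theorem 4.1.** For fixed $u\ge3$, the instances of Section 2 have Chvátal rank $\Omega(b/\log b)$. In particular, the rank can be $\Omega(\Delta/\log\Delta)$.

**Proof.** Let $c^Tx\le\gamma$ be the facet of Theorem 2.3. Let $x$ be the line point of level $m+5$, let $x'$ be the line point of level 1, and let $i$ be an array item in $x$. The points
$$x-\frac{e_i}{W(i)}+e_{m+4}\qquad\text{and}\qquad x'+\frac{e_i}{W(i)}-e_{m+3}$$
lie in $Q$. Their midpoint $y$ satisfies $c^Ty=\gamma+\Gamma$, where $\Gamma=(c_{m+4}-c_{m+3})/2\ge\theta^{\,m-5}/2$.

Let $z$ be the barycenter of $n$ affinely independent roots, and put $y^t:=z+(n+1)^{-t}(y-z)$. We show that $y^t\in Q^{(t)}$ implies $y^{t+1}\in Q^{(t+1)}$, provided that $(n+1)^t\le\Gamma$.

Let $a^Tx\le a_0$, with $a\ne0$, be one of the integral inequalities that define the closure of $Q^{(t)}$. It is valid for $P$, and $a^Ty^t<a_0+1$. If it were tight at all $n$ roots, it would be a positive integer multiple of the facet. This is impossible because $c^Ty^t\ge\gamma+1$. Hence $a^Tz\le a_0-1/n$, and
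$$a^Ty^{t+1}=\frac{n\,a^Tz+a^Ty^t}{n+1}<a_0 .$$
No $y^t$ lies in $P$, so the rank exceeds $\log\Gamma/\log(n+1)$. Since $n\le b$ and $m=\Omega(b)$, the theorem follows. ∎

**Theorem 4.2.** For every 0/1 knapsack inequality, the Chvátal rank of $Q$ is $O(\Delta^4\log^3(2\kappa))$, and hence $O(\Delta^4\log^3\Delta)$.

We need two lemmas on polytopes without integer points.

**Lemma 4.3.** Let $K\subseteq[0,1]^N$ be a rational polytope, $x^0\in\{0,1\}^N$ and $J\subseteq N$. Let $k\ge0$ be an integer with $\sum_{i\in J}d_i(x)\le k$ on $K$, where $d_i(x)=|x_i-x_i^0|$. Suppose that $(K\cap\Phi)^{(t)}=\emptyset$ for every face $\Phi$ of the cube obtained by fixing all variables in $J$. Then $K^{(t+k)}=\emptyset$.

**Proof.** For $I\subseteq J$ with $|I|\le k$, let $K_I$ be the face of $K$ on which $d_i=1$ for all $i\in I$. Let $\Phi_I$ be the face of the cube with $d_i=1$ on $I$ and $d_i=0$ on $J\setminus I$. We show $K_I^{(t+k-|I|)}=\emptyset$ by downward induction on $|I|$.

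If $|I|=k$, then $K_I=K\cap\Phi_I$. Otherwise, by induction and (3), we have $d_i<1$ on $K_I^{(t+k-|I|-1)}$ for all $i\in J\setminus I$. The next closure therefore lies in $\Phi_I$. By (3) it equals $(K\cap\Phi_I)^{(t+k-|I|)}$, which is empty. ∎

**Lemma 4.4.** Let $\zeta$ be rational. If $K=\{x\in[0,1]^N\mid\sum_iW(i)x_i=\zeta\}$ contains no integer point, then $K^{(3\Delta^2)}=\emptyset$.

**Proof.** Let $J$ be the set of items whose weight occurs fewer than $2\Delta$ times. Then $|J|\le2\Delta^2$. By Lemma 4.3 it suffices to show that $\Delta^2$ rounds are enough once the variables in $J$ are fixed. So we may assume that $N\ne\emptyset$ and that every weight present occurs at least $2\Delta$ times.

Let $g$ be the greatest common divisor of the weights and $p$ the largest weight. If $\zeta$ is not a multiple of $g$, one round suffices. Otherwise, after complementing all variables if necessary, $\zeta$ is at most half of the total weight.

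Suppose that $\zeta\ge p^2$, and reserve $p$ items of each weight. The other items weigh at least $\zeta$ in total, so some subset of them leaves a remainder $\zeta'\in[p^2,p^2+p)$. Being a multiple of $g$, the number $\zeta'$ is congruent modulo $p$ to a sum of fewer than $p$ weights that are smaller than $p$, repetitions allowed. This sum is less than $p^2$, and at most $p$ items of weight $p$ complete it to $\zeta'$. The reserved items thus yield an integer point of $K$, a contradiction.

Hence $\zeta<p^2$, and $\sum_ix_i\le\Delta^2$ on $K$. Now apply Lemma 4.3 with $J=N$, $x^0=0$ and $t=0$. ∎

**Proof of Theorem 4.2.** Fix a non-trivial facet and its reference vector $x^0$ from Section 3. For a non-negative integer vector $z=(\lambda,(r_i)_{i\in N})$ put
$$L_z(x):=\lambda s(x)+\sum_ir_id_i(x),\qquad\eta(z):=\min_{x\in P}L_z(x).$$
The function $L_z$ is affine with integer coefficients, and it is non-negative on $Q$. By Lemma 3.2, its minimum over $P$ is attained at a feasible vector with $s(x)<\Delta$ and $\sum_id_i(x)<2\Delta$. By (1) and (2), our facet has the form $L_z\ge\eta(z)$ for some $z$ whose entries have $O(\Delta\log^3(2\kappa))$ binary digits.

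We say that $Q^{(t)}$ has property $S(k,g)$ if it satisfies $L_z\ge\eta(z)-g$ for all $z$ with entries less than $2^k$. Trivially $Q$ has property $S(0,0)$.

*Step 1: $S(k,0)$ implies $S(k+1,3\Delta)$.* Write $z=2z'+z''$ with a 0/1 vector $z''$. Evaluating $L_z$ at a minimizer of $L_{z'}$ of the above kind gives $\eta(z)\le2\eta(z')+3\Delta$. On the other hand, $L_z\ge2L_{z'}\ge2\eta(z')$ on $Q^{(t)}$.

*Step 2: if $Q^{(t)}$ has property $S(k,g)$ for an integer $g\ge1$, then $Q^{(t+6\Delta^2)}$ has property $S(k,g-1)$.* Fix $z$ with entries less than $2^k$, and let $F$ be the face of $Q^{(t)}$ on which $L_z=\eta(z)-g$. Put $J:=\{i\mid r_i>0\}$, and let $\hat z$ arise from $z$ by decreasing $r_i$ by 1 for all $i\in J$. As in Step 1, $\eta(z)\le\eta(\hat z)+2\Delta$. Since $L_{\hat z}\ge\eta(\hat z)-g$ on $Q^{(t)}$, every $x\in F$ satisfies
$$\sum_{i\in J}d_i(x)=L_z(x)-L_{\hat z}(x)\le2\Delta .$$

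Let $\Phi$ be a face of the cube obtained by fixing the variables in $J$, and suppose that $F\cap\Phi\ne\emptyset$. If $\lambda=0$, then $L_z$ is constant on $\Phi$. Setting all free variables to zero then gives a feasible vector with $L_z<\eta(z)$, which is impossible.

So $\lambda>0$, and $s$ has a constant value $s_0\ge0$ on $F\cap\Phi$. On the set $\{x\in\Phi\mid s(x)=s_0\}$ we have $L_z=\eta(z)-g$, so this set contains no integer point. Lemma 4.4, applied to the free variables, gives $(F\cap\Phi)^{(3\Delta^2)}=\emptyset$.

By Lemma 4.3, $F^{(3\Delta^2+2\Delta)}=\emptyset$. By (3), $L_z>\eta(z)-g$ holds on $Q^{(t+3\Delta^2+2\Delta)}$. One more round gives $L_z\ge\eta(z)-g+1$, which completes Step 2.

Each binary digit thus costs at most $18\Delta^3$ rounds, and the theorem follows. ∎

## Conclusions

As a function of the capacity, the largest facet coefficient of a 0/1 knapsack polytope is $2^{\Theta(b)}$. This order is reached by $P^3$, the first of Weismantel's polytopes that he did not describe. Consequently, no family of inequalities whose integer coefficients are polynomially bounded in $b$ describes all polytopes $P^u$ for a fixed $u\ge3$. The same is true for the unions of two weight ranges that he proposed to study, as soon as one range has index at least 3. On the other hand, the size of the coefficients, the number of different coefficients and the Chvátal rank are all controlled by the largest weight, however many items there are.

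Two gaps remain. We do not know whether the logarithmic factors in Corollary 3.5 (ii) can be removed. For the Chvátal rank we have shown that the worst case is polynomial in $\Delta$, but we have only located the exponent between 1 and 4.

## Appendix

**Proof of Proposition 2.2.** We first pass to a face of $P$ in three steps.

1. Require all fillers to be packed. Since $u+1$ items of weight greater than $\frac b{u+1}$ do not fit, at most three array items can then be packed.
2. Require exactly three array items. Their level is at most $m+5$. If two of them were heavy, the level would be at least $2Cm-450>m+5$. So at most one is heavy.
3. Require exactly one heavy item.

Call the resulting face $\Phi$. It contains all line points. Each step is defined by an inequality that is valid for the preceding face and does not involve active items. An inequality valid for a face of a polytope becomes valid for the polytope when we add a large multiple of the inequality defining the face. It therefore suffices to construct the required inequality on $\Phi$.

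Put $\tau:=\ln\theta=0.2811\ldots$ and $\beta(v):=\theta^v-1-\tau v$. The function $\beta$ is convex and non-negative, with $\beta(0)=0$. From
$$\theta^5-2\theta^4+\theta^2+\theta-1=(\theta-1)^2(\theta^3-\theta-1)=0$$
we obtain $2\beta(4)=\beta(1)+\beta(2)+\beta(5)$.

Let $\varepsilon$ be the $3\times3$ matrix whose first row is zero and whose other two rows both equal $\frac12(\beta(1),\beta(2),\beta(5))$. Its entries lie in $[0,1]$, since $\beta(5)<1.7$. If $o$ sums to $v$ on a line, then $\varepsilon$ sums to $\beta(v)$ on that line.

To an array item of copy $k$ whose cell has the entries $o$ and $\varepsilon$ we assign the coefficient
$$\varphi=\theta^k(-C+\tau o+\varepsilon)\ \text{ (light)},\qquad\varphi=\theta^k(2C+1+\tau o+\varepsilon)\ \text{ (heavy)}.$$
We claim that
$$\sum_{i\text{ array item}}\varphi_ix_i+\sum_{t=1}^{m+4}(\theta^{t+1}-\theta^t)x_t\le\theta^{m+5}$$
is valid for $\Phi$ and tight at the line points.

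If the three array items have level $t$, at most $m+5-t$ active items fit. The second sum is then at most $\theta^{m+5}-\theta^t$, with equality at a line point. So we must show that one heavy item and two light items of level $t$ have total coefficient at most $\theta^t$, with equality for a line.

Let the heavy item belong to copy $k$ and have the data $o_0,\varepsilon_0,\varphi_0$. For $l=1,2$ let the light items belong to the copies $k+h_l$ and have the data $o_l,\varepsilon_l,\varphi_l$. Then
$$v:=t-k=o_0+o_1+o_2-Ch_1-Ch_2 .$$
Substituting $\theta^v=\beta(v)+1+\tau v$ gives
$$\frac{\theta^t-\varphi_0-\varphi_1-\varphi_2}{\theta^k}=\beta(v)-\varepsilon_0+\sum_{l=1}^2\Big[C\beta(h_l)-\tau o_l(\theta^{h_l}-1)-\theta^{h_l}\varepsilon_l\Big].\tag{4}$$

*Case 1: $h_1=h_2=0$.* The right hand side of (4) is $\beta(v)-\varepsilon_0-\varepsilon_1-\varepsilon_2$. It vanishes for a line. For any other triple, Example 2.1 gives $|v|\ge24$. Then $\beta(v)>3$, and (4) is positive.

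*Case 2: $h_l\ne0$ for some $l$.* For every integer $h\ne0$ we have
$$\beta(h)\ge\tfrac1{40}\max\{1,\theta^h\}.$$
Indeed, $\beta(h)\ge\beta(-1)>0.036$ for $h\le-1$. For $h\ge1$ the function $\beta(h)\theta^{-h}=1-(1+\tau h)\theta^{-h}$ is increasing, and its value at 1 exceeds $0.032$.

Since $|\tau o_l|\le150\tau<43$, a bracket in (4) with $h_l\ne0$ is at least $(50-43-1)\max\{1,\theta^{h_l}\}\ge6$. A bracket with $h_l=0$ is at least $-1$, and $\beta(v)-\varepsilon_0\ge-1$. Hence (4) is positive. ∎

## References

[B75] E. Balas, "Facets of the Knapsack Polytope", *Mathematical Programming* 8, 146–164 (1975).

[BJ25] S. Bhowmik and S. Jayaswal, "Weight Reduction Inequalities Revisited", preprint, Optimization Online (2025).

[BJW14] C. Bernard, X. Jiang and R. Wang, "Risk Aggregation with Dependence Uncertainty", *Insurance: Mathematics and Economics* 54, 93–108 (2014).

[Br24] K. Bringmann, "Knapsack with Small Items in Near-Quadratic Time", *Proceedings of STOC* (2024).

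[CCH89] V. Chvátal, W. Cook and M. Hartmann, "On Cutting-Plane Proofs in Combinatorial Optimization", *Linear Algebra and its Applications* 114/115, 455–499 (1989).

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, "Sensitivity Theorems in Integer Linear Programming", *Mathematical Programming* 34, 251–264 (1986).

[CLMZ24] L. Chen, J. Lian, Y. Mao and G. Zhang, "Faster Algorithms for Bounded Knapsack and Bounded Subset Sum via Fine-Grained Proximity Results", *Proceedings of SODA* (2024).

[D26] A. Del Pia, "A Quadratic Upper Bound on the Chvátal Rank of Polytopes in the 0/1-Cube", arXiv:2609.32210 (2026).

[ES03] F. Eisenbrand and A. S. Schulz, "Bounds on the Chvátal Rank of Polytopes in the 0/1-Cube", *Combinatorica* 23, 245–261 (2003).

[EW20] F. Eisenbrand and R. Weismantel, "Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma", *ACM Transactions on Algorithms* 16 (2020).

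[H20] C. Hojny et al., "Knapsack Polytopes: A Survey", *Annals of Operations Research* 292, 469–517 (2020).

[HR24] C. Hojny and C. Roy, "Computational Aspects of Lifted Cover Inequalities for Knapsacks with Few Different Weights", arXiv:2412.14919 (2024).

[J24] C. Jin, "0-1 Knapsack in Nearly Quadratic Time", *Proceedings of STOC* (2024).

[KZ17] M. Köppe and Y. Zhou, "New Computer-Based Search Strategies for Extreme Functions of the Gomory–Johnson Infinite Group Problem", *Mathematical Programming Computation* 9, 419–469 (2017).

[PW98] Y. Pochet and R. Weismantel, "The Sequential Knapsack Polytope", *SIAM Journal on Optimization* 8, 248–264 (1998).

[RS17] T. Rothvoß and L. Sanità, "0/1 Polytopes with Quadratic Chvátal Rank", *Operations Research* 65, 212–220 (2017).

[S47] J. C. Shepherdson, "On the Addition of Elements of a Sequence", *Journal of the London Mathematical Society* 22, 85–88 (1947).

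[S86] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[V26] T. Vaughn, "Simpler Algorithms for Knapsack, Subset Sum, and Min-Plus Convolution", arXiv:2609.37449 (2026).

[W96] R. Weismantel, "Hilbert Bases and the Facets of Special Knapsack Polytopes", *Mathematics of Operations Research* 21, 886–904 (1996).

[W97] R. Weismantel, "On the 0/1 Knapsack Polytope", *Mathematical Programming* 77, 49–68 (1997).

[Z00] G. M. Ziegler, "Lectures on 0/1-Polytopes", in *Polytopes – Combinatorics and Computation*, DMV Seminar 29, 1–41 (2000).
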